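# Consensus Control for Noisy Unstable Linear Systems: The Worst-Case Energy Price of Relative Information Is of Order log log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least average control energy that keeps $N$ identical unstable linear agents within bounded mean-square distance of each other. Each agent is stabilizable, has no imaginary eigenvalue, is driven by independent white noise, and measures only its state relative to its neighbours. Measurements are exact and the agents share a clock, but they have no communication links. For every connected graph of diameter $D$, we construct a linear periodic controller whose cost is within a factor $O(\log\log D)$ of the centralized optimum. We then prove that this order cannot be improved: on a path or a cycle, every causal controller, linear or not, loses a factor $\Omega(\log\log N)$. On an arbitrary connected graph, packing numbers determine the optimal cost up to a factor $O(\log\log\log D)$. On square grids of dimension at least two, the loss is bounded independently of $N$. The constants depend on the agent dynamics.

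## 1 Introduction

In many multi-agent systems an agent can sense where its neighbours are relative to itself, and nothing else. If the agents are unstable, keeping them together takes control energy. A basic question is how much of that energy is due to the lack of global information.

Most work on this question concerns static protocols $u_i=K\sum_j w_{ij}(x_i-x_j)$, which decouple along the eigenvectors of the Laplacian (Fax and Murray, 2004). Thunberg and Hu (2016) show that the energy-optimal controller without a topology constraint uses the complete graph. For a given graph, Zhang and Hu (2016) design a Riccati-based protocol whose loss is bounded in terms of the Laplacian eigenratio, and they minimize this ratio over signed edge weights. They leave open the optimum over all controllers that use relative information. For integrator networks, Bamieh et al. (2012) and Tegling et al. (2019) prove performance limits within classes of time-invariant linear feedback.

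On the other hand, decentralized controllers can signal to each other through the plant (Witsenhausen, 1968). Periodic feedback can exploit this to stabilize (Anderson and Moore, 1981) and, in the absence of noise, to approach the centralized quadratic cost (Miller and Davison, 2014). With process noise, signalling itself takes energy, and exact optima are unknown even for Witsenhausen's two-controller example. Grover, Park and Sahai (2013) solve that example within a constant factor by information-theoretic arguments. We know of no corresponding result for consensus networks of growing size.

The main contribution of this paper is such a result, for the steady-state version of the problem of Zhang and Hu. We consider stabilizable unstable agents with no imaginary eigenvalues and independent standard white noises. With constants depending on the agent, we prove the following.

1. On every connected graph of diameter $D$, a linear periodic controller comes within a factor $O(\log\log D)$ of the centralized cost. For comparison, every static symmetric protocol for scalar agents on a path loses a factor of order at least $N^2$.
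2. On paths and cycles, every causal controller loses a factor $\Omega(\log\log N)$. This includes nonlinear, time-varying and randomized controllers with unlimited memory.
3. On every connected graph, a packing quantity gives the optimal cost up to a factor $O(\log\log\log D)$. The loss is bounded if all balls of radius $R\le D/2$ have volume of order at least $R(\log\log R)^{1+\varepsilon}$.

The controller is designed off-line from the graph. It needs exact relative measurements, a common clock, and gains that grow with the network. The lower bounds allow all of these.

The iterated logarithm has a simple origin. The mean of $k$ agents receives noise of size $k^{-1/2}$, so it can be left unattended for a time of order $\log k$. Comparing it with means up to $k^2$ hops away takes energy of order $\log k$ per agent. Each of the scales $k,k^2,k^4,\dots$ therefore takes constant energy per agent and unit time. The main difficulty is to show that no controller can share this cost between scales.

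Several ingredients are borrowed. The signalling rule is that of Schalkwijk and Kailath (1966). The link between stabilization energy and information appears in Braslavsky, Middleton and Freudenberg (2007). The lower bound uses the product structure of communication transcripts (see Bar-Yossef et al., 2004), the accumulation of errors along a line (Yang, Grover and Kar, 2017), and layered side information in the spirit of Heegard and Berger (1985).

Section 2 collects notation and known facts, and Section 3 formulates the problem. Section 4 states the main theorem, constructs the controller and proves the lower bound. Section 5 concludes.

## 2 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and for the size of a set, $\|A\|$ for the spectral norm, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. Logarithms are natural, and
$$\operatorname{ll}(x)=\log\log(x+16)\ge1\qquad(x\ge0).$$
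The positive constants $c,C$ depend only on the agent matrices $(A,B)$ and may change from line to line.

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $N\ge2$ nodes and diameter $D$. The neighbour set of $i$ is $\mathcal N(i)$. The closed ball of integer radius $R$ about $o$ is $\mathcal B(o,R)$, and $p(R)$ is the largest number of pairwise disjoint balls of radius $R$. In a rooted tree, the *height* $\eta_i$ of node $i$ is the length of a longest downward path from $i$.

Relative entropy is denoted by $\mathrm{KL}$ and mutual information by $I(\cdot\,;\cdot)$. We use their chain rules, data processing and Pinsker's inequality. We also use that relative entropy with respect to a product measure is at least the sum of the relative entropies of disjoint marginals. Three further known facts are needed.

**(F1) Girsanov's formula** (Liptser and Shiryaev, 2001, Section 7.2). Let $b$ be a Brownian motion with covariance $I/2$ per unit time. Let $d\pi=f(t,\pi)dt+db$ with $\pi(0)=0$, where $f$ is nonanticipative and $\mathbb E\int_0^T|f|^2dt<\infty$. Then the law of $\pi$ on $[0,T]$ has density
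$$\exp\Big(2\int_0^Tf^Td\pi-\int_0^T|f|^2dt\Big)$$
with respect to the law of $b$. The density is read as zero where $\int|f|^2dt=\infty$. For any nonanticipative $f$, this expression has integral at most one.

**(F2) The Kolmogorov–Rogozin inequality** (Rogozin, 1961). Let $\operatorname{conc}(Y,\delta)$ be the largest probability that $Y$ lies in a closed interval of length $\delta$. For independent real $Y_e$ and $0<\delta\le M$, with an absolute constant $C$,
$$\operatorname{conc}\Big(\sum_eY_e,M\Big)\le\frac{CM}{\delta}\Big(\sum_e\big(1-\operatorname{conc}(Y_e,\delta)\big)\Big)^{-1/2}.$$

**(F3) Fano's inequality.** Let $Z$ be independent of a $\sigma$-field $\mathcal H$. Suppose that, with probability at least $1/2$, $Z$ lies in a set determined by $(Y,\mathcal H)$, and that each possible such set has measure at most $\varepsilon$ under the law of $Z$. Then
$$I(Z;Y\mid\mathcal H)\ge\tfrac12\log(1/\varepsilon)-\log2.$$
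This is data processing applied to the indicator of that event.

## 3 Problem Formulation

The agents obey
$$dx_i=(Ax_i+Bu_i)\,dt+dw_i,\qquad x_i(0)=0,\qquad i=1,\dots,N,\tag{1}$$
where $x_i\in\mathbb R^n$ and the $w_i$ are independent standard Brownian motions. The stacked states and inputs are $X$ and $U$.

**Standing assumption.** The pair $(A,B)$ is stabilizable. The matrix $A$ has no imaginary eigenvalue and has at least one eigenvalue with positive real part.

A *controller* specifies each $u_i(t)$ as a measurable nonanticipative function of $t$ and
$$\{x_i(s)-x_j(s):\ s\le t,\ j\in\mathcal N(i)\}.$$
It may depend on the whole graph and on a common random seed independent of the noise. It is *admissible* if the closed loop has a strong solution, the expected energy is finite on bounded intervals, and
$$\sup_{t\ge0}\ \max_{i,j}\ \mathbb E|x_i(t)-x_j(t)|^2<\infty.\tag{2}$$
No particular bound is prescribed in (2). The cost and its optimal value are
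$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|U|^2dt,\qquad J^*(\mathcal G)=\inf_{\text{admissible}}J.$$
For a static protocol, $J$ is a squared $H_2$ norm. It then equals the noise-free energy $\int_0^\infty|U|^2dt$ of Zhang and Hu, averaged over a standard Gaussian initial state.

Let $P_0\succeq0$ be the stabilizing solution of $A^TP_0+P_0A-P_0BB^TP_0=0$. Put $K=-B^TP_0$ and $A_K=A+BK$. Since $A_K$ is Hurwitz and $A$ is not, $\operatorname{tr}P_0>0$. The following standard computation gives the centralized benchmark.

**Proposition 1.** *Every admissible controller has $J\ge(N-1)\operatorname{tr}P_0$. This remains true if all agents observe $X$. Equality is attained on the complete graph.*

*Proof.* Let $\Pi=I-\mathbf 1\mathbf 1^T/N$. By Itô's formula, $X^T(\Pi\otimes P_0)X$ has drift
$$|U-(\Pi\otimes K)X|^2-|U|^2+(N-1)\operatorname{tr}P_0.$$
Its expectation is bounded by (2), so averaging over time gives the inequality. On the complete graph, $U=(\Pi\otimes K)X$ is admissible and gives equality. ∎

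The price of relative information is therefore $J^*(\mathcal G)/N$, up to constant factors.

## 4 Main Results

Define
$$\Gamma(\mathcal G)=\max\Big\{N,\ \max_{1\le R\le D/2}R\,p(R)\operatorname{ll}(R)\Big\}.$$

**Theorem 2.** *Under the standing assumption, the following hold.*

*(a) Every connected graph admits a linear periodic admissible controller with*
$$J\le CN\operatorname{ll}(D),\qquad\sup_t\max_{i,j}\mathbb E|x_i(t)-x_j(t)|^2\le C.$$

*(b) On the path and on the cycle, $J^*\ge cN\operatorname{ll}(N)$. For all integers $N>d\ge2$, some tree with $N$ nodes and diameter at most $d$ has $J^*\ge cN\operatorname{ll}(d)$.*

*(c) Every connected graph satisfies*
$$c\,\Gamma(\mathcal G)\le J^*(\mathcal G)\le C\,\Gamma(\mathcal G)\log\big(2\operatorname{ll}(D)\big).$$

*(d) Let $\alpha,\varepsilon>0$. If every ball of radius $1\le R\le D/2$ has at least $\alpha R\operatorname{ll}(R)^{1+\varepsilon}$ nodes, then $J^*(\mathcal G)\le C'N$, where $C'$ depends only on $A,B,\alpha,\varepsilon$.*

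The proof is completed in Section 4.4.

### 4.1 Signalling Across an Edge

**Lemma 3.** *Let $i,j$ be neighbours, and let $u_j=0$ during a time slot. Suppose that $i$ knows a square-integrable real number $\theta$ when the slot begins. For every $\beta\ge1$, there is a linear rule by which $j$ obtains $\theta+\nu$, such that:*

- *$\nu$ is a Wiener integral of a deterministic function over the slot, with variance at most $3e^{-\beta}$;*
- *the expected energy used by $i$ is at most $C(\mathbb E\theta^2+\beta)$, whatever the length of the slot.*

*Proof.* Let the slot be $[0,h']$. Since $B\ne0$, there are a unit vector $q$ and a vector $f$ with $q^TBf=\sqrt2$. Agent $i$ applies $u_i=fv$ with $v$ scalar. Both agents observe $z=x_i-x_j$, so both can form
$$dy=2^{-1/2}q^T(dz-Az\,dt)=v\,dt+dW,$$
where $W$ is a standard Brownian motion. With $\omega=\beta/h'$, set
$$d\hat\theta=\sqrt\omega\,e^{-\omega t/2}dy,\qquad\hat\theta(0)=0,\qquad v=\sqrt\omega\,e^{\omega t/2}(\theta-\hat\theta).$$
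Then
$$\theta-\hat\theta(t)=e^{-\omega t}\theta-\sqrt\omega\,e^{-\omega t}\int_0^te^{\omega s/2}dW(s).$$
The last term is independent of $\theta$ and has variance at most $e^{-\omega t}$. Hence $\mathbb Ev^2\le\omega(e^{-\omega t}\mathbb E\theta^2+1)$, which integrates to at most $\mathbb E\theta^2+\beta$. Agent $j$ outputs $\hat\theta(h')/(1-e^{-\beta})$, and $(1-e^{-\beta})^{-2}<3$. ∎

Vectors are sent coordinate by coordinate. Errors from disjoint slots are centred and independent.

### 4.2 A Controller That Guarantees Consensus

**Theorem 4.** *For every rooted spanning tree of $\mathcal G$, there is a linear periodic admissible controller with*
$$J\le C\sum_{i\in\mathcal V}\operatorname{ll}(\eta_i),\qquad\sup_t\max_{i,j}\mathbb E|x_i(t)-x_j(t)|^2\le C.$$

*Proof.* **Step 1: blocks.** Join each non-leaf to one child of largest height. This splits the tree into downward paths, the long-path decomposition (see Bender and Farach-Colton, 2004). A path with $m$ nodes carries the heights $0,\dots,m-1$, and the path from which it hangs has more than $m$ nodes.

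Put $k_l=2^{2^l-1}$ for $l\ge0$, so that $k_0=1$ and $k_{l+1}=2k_l^2$. A path with $m$ nodes, and each of its nodes, has *rank* $l$ if $k_l\le m<k_{l+1}$. Ranks do not decrease towards the root. Let $L$ be the rank of the root, and let $\mathcal V_l$ be the set of nodes of rank at least $l$.

For $l\le L$, cut each path of rank at least $l$ into consecutive runs of $k_l$ nodes, starting at its leaf and merging any remainder into the last run. These runs are the *level-$l$ blocks*. Their sizes lie in $[k_l,2k_l)$. Declare the subtree $\mathcal V_L$ to be the only block of level $L+1$. Every block of level $l+1$ is then a union of level-$l$ blocks.

Each block $S$ of level $l\le L$ has a *target* $S^+$ of level $l+1$:

- If a level-$(l+1)$ block contains $S$, it is the target.
- Otherwise, the target is the level-$(l+1)$ block containing the nearest ancestor of $S$ of rank greater than $l$.

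For a level-$(l+1)$ block $Q$, let $\bar Q$ be the union of the level-$l$ blocks with target $Q$. It consists of $Q$ and any subtrees of rank-$l$ nodes hanging from $Q$. Thus $\bar Q$ is a subtree with the same top node as $Q$ and depth less than $3k_{l+1}$. The sets $\bar Q$ partition $\mathcal V_l$.

Let $y_S$ be the mean state of $S$, and put $d_S=y_S-y_{S^+}$. For every level-$(l+1)$ block $Q$,
$$\sum_{S\subset Q,\ S\text{ of level }l}|S|\,d_S=0.\tag{3}$$

**Step 2: the controller.** Put $\tau=(\log2)/(16\|A\|)$ and $\tau_l=2^l\tau$. Then
$$(1+\tau_l)e^{\|A\|\tau_l}\le Ck_l^{1/8}.\tag{4}$$
An interval of length $h<\tau$ after each multiple of $\tau$ is reserved for signalling. Transmissions take place one at a time, and only the transmitter applies an input.

At each multiple of $\tau_l$, the agents of $\mathcal V_l$ record their relative states. They process the recorded values as follows.

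In an *upward pass* on a block $Q$, node $i$ finds the mean $\mu_i$ of $x_{i'}-x_i$ over its $n_i$ descendants $i'$ in $Q$, including itself. It uses
$$\mu_i=\sum_{j\text{ child of }i\text{ in }Q}\frac{n_j}{n_i}(\mu_j+x_j-x_i).$$
The top node thus obtains $y_Q$ relative to its own state. A *downward pass* on $\bar Q$ then uses $y_Q-x_j=(y_Q-x_i)+(x_i-x_j)$ along each edge.

These passes are run for every level-$(l+1)$ block $Q$. An upward and a downward pass are also run inside every level-$l$ block $S$. By subtraction, each $i\in S$ obtains
$$\hat d_{i,l}=d_S+\nu_{i,l},$$
where $\nu_{i,l}$ is a fixed linear combination of transmission errors. There are at most $4|\mathcal V_l|$ vector transmissions.

Take $\beta=C2^l$ in Lemma 3, so that each transmitted vector has error at most $1/(9k_{l+1}^2)$ in $\|\cdot\|_2$. Each pass adds at most its depth times this amount, and the four depths total at most $9k_{l+1}$. Therefore
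$$\|\nu_{i,l}\|_2\le1/k_{l+1}.\tag{5}$$
Errors belonging to different sets $\bar Q$ are centred and independent.

Let $t_l$ be the last multiple of $\tau_l$ not exceeding $t$. Outside the reserved intervals, agent $i$ applies
$$u_i(t)=\sum_{l:\,i\in\mathcal V_l}Ke^{A_K(t-t_l)}\hat d_{i,l}(t_l).\tag{6}$$
The controller is linear, has period $\tau_L$, and uses only relative measurements.

**Step 3: stability.** Fix a finite horizon. Let $M_l$ be the supremum of $\|d_S(t)\|_2$ over this horizon and all level-$l$ blocks, and put $M=\sum_{l\le L}M_l$. These numbers are finite by linearity. Following targets from $\{i\}$ to $\mathcal V_L$ gives $\|x_i-x_j\|_2\le2M$. Every transmitted vector therefore has norm at most $2M+1$.

At all times, write the input as the right side of (6) plus a correction supported on the reserved intervals. Split each term of (6) into its *ideal part*, containing $d_S$, and its *error part*, containing $\nu_{i,l}$.

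Fix a level-$l$ block $S$. By (3), ideal parts of levels below $l$ have mean zero over $S$, and those of levels up to $l$ have mean zero over $S^+$. Hence, during one sampling period,
$$d_S(t)=e^{A_K(t-t_l)}d_S(t_l)+\chi_S(t),\tag{7}$$
where $\chi_S$ is the response, through $e^{A(t-s)}$, to the four inputs below. Each enters through its means over $S$ and $S^+$. Since $S^+$ is a union of level-$l$ blocks, it suffices to bound means over level-$l$ blocks.

- *Process noise.* Its mean has covariance at most $I/k_l$ per unit time.
- *Error parts.* For a level $j<l$, the block is a union of level-$(j+1)$ blocks with independent errors, each of relative size at most $2k_{j+1}/k_l$. By (5), the mean error has second moment at most $2/(k_lk_{j+1})$. For $j\ge l$, use (5) directly. The sum over all levels has norm at most $Ck_l^{-1/2}$.
- *Ideal parts of levels $j>l$.* Their total norm is at most $C\sum_{j>l}M_j$.
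- *The correction.* By Lemma 3 and the Cauchy–Schwarz inequality, its response has norm at most $C_{\mathcal G}\sqrt h\,(1+M)$. Here $C_{\mathcal G}$ may depend on the tree, but not on $h$ or the horizon.

Since $A_K$ is Hurwitz and $\tau_l\ge\tau$, we have $\sum_{m\ge0}\|e^{A_Km\tau_l}\|\le C$. Iterating (7) from $d_S(0)=0$ and using (4) gives
$$M_l\le Ck_l^{1/8}\Big(k_l^{-1/2}+\sum_{j>l}M_j\Big)+C_{\mathcal G}\sqrt h\,(1+M).$$
The same inequality, with a larger constant $C_1$ in place of $C$, holds with $\sum_{j\ge l}M_j$ on the left. Unrolling it and using $k_0k_1\cdots k_l\le k_l^2$, we obtain
$$M\le\sum_{l\ge0}C_1^{l+1}k_l^{-1/4}+C'_{\mathcal G}\sqrt h\,(1+M).$$
The series converges. Choose $h$ so that $C'_{\mathcal G}\sqrt h\le1/2$. Then $M\le C$ for every horizon, which proves the bound on the disagreement.

**Step 4: cost.** The input (6) costs at most $C$ per agent and unit time. Level $l$ makes at most $4|\mathcal V_l|$ transmissions, each of energy at most $C2^l$, in time $2^l\tau$. Thus
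$$J\le C\sum_{l=0}^L|\mathcal V_l|=C\sum_i\big(1+\operatorname{rank}(i)\big).$$
A path with $m$ nodes contributes at most $Cm\operatorname{ll}(m)\le C\sum_{\eta=0}^{m-1}\operatorname{ll}(\eta)$. Summing over the paths finishes the proof. ∎

### 4.3 Lower Bound on the Energy Cost

The lower bound is local. It applies to any thin ball, whatever the rest of the graph looks like.

**Theorem 5.** *There are $c>0$ and $R_*$, depending only on $(A,B)$, with the following property. Let $R\ge R_*$. Suppose that $\mathcal B=\mathcal B(o,R)$ has at most $R\log R$ nodes and contains a node at distance $R$ from $o$. For an admissible controller and $t_0\ge0$, put*
$$T=\lceil\log^2R\rceil,\qquad E_i=\frac1T\int_0^\infty e^{-s/T}\,\mathbb E|u_i(t_0+s)|^2ds.$$
*Then $\sum_{i\in\mathcal B}E_i\ge cR\log\log R$.*

We split the noise into layers of rapidly decreasing amplitude. Energy bounds the total information that the agents' actions reveal about these layers. We then show that each layer contributes information of order $RT$.

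*Proof.* Shift time so that $t_0$ becomes $0$. We may assume $\sum_{i\in\mathcal B}E_i\le R\log R$. All $o(1)$ terms refer to $R\to\infty$ and are uniform in the graph, the controller, and the levels and times below.

**Step 1: an unstable mode.** Choose $\psi\in\mathbb C^n$ and a real unit vector $q$ with
$$\psi^TA=\lambda\psi^T,\qquad a=\operatorname{Re}\lambda>0,\qquad\psi^Tq=1.$$
Put $\xi_i=\psi^Tx_i$. By (2), $e^{-\lambda s}(\xi_i(s)-\xi_j(s))\to0$ in mean square. Hence
$$\xi_i(t)-\xi_j(t)=-\int_t^\infty e^{-\lambda(s-t)}\psi^T\big(B(u_i-u_j)\,ds+dw_i-dw_j\big).$$
For $T\ge1/a$ and $0\le t\le T$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\xi_i(t)-\xi_j(t)|^2\le CT(1+E_i+E_j).$$

Let $r=\lfloor R/2\rfloor$. For $e=0,\dots,r$, choose a node $v_e$ at distance $2e$ from $o$. For $e\ge1$, put $\Delta_e=\xi_{v_{e-1}}-\xi_{v_e}$. Sums of consecutive $\Delta_e$ telescope. Thus, for $1\le m\le r$ and $0\le t\le T$,
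$$\sum_{e=0}^{r-m}\mathbb E\big|\Delta_{e+1}(t)+\dots+\Delta_{e+m}(t)\big|^2\le CR\log^3R.\tag{8}$$

**Step 2: layers of noise.** For $e=1,\dots,r$, let $\mathcal B_e=\mathcal B(o,2e-2)$, and call the edges leaving $\mathcal B_e$ *cut $e$*. Each agent is incident to at most one cut. Agents outside $\mathcal B$ are incident to none. Define $\Phi:\mathbb R^r\to\mathbb R^N$ by
$$(\Phi z)_i=\sum_{e:\ i\in\mathcal B_e}z_e.$$
Then $\Phi z$ changes by $\pm z_e$ across an edge of cut $e$ and is constant across all other edges. Also $(\Phi z)_{v_{e-1}}-(\Phi z)_{v_e}=z_e$.

With $\mathcal B_0=\emptyset$, the value of $\Phi z$ on the shell $\mathcal B_e\setminus\mathcal B_{e-1}$ is $z_e+\dots+z_r$. For a positive integer $k$, let $\mathcal U(k)$ be the subspace on which this value is zero whenever $k$ divides $e$ or the shell has more than $k$ nodes. On $\mathcal U(k)$, each shell value is a sum of at most $k$ consecutive coordinates, starting with $z_e$. Consequently,
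$$\operatorname{codim}\mathcal U(k)\le\frac{2R\log R}{k},\qquad|\Phi z|^2\le k^3|z|^2\quad\text{for }z\in\mathcal U(k).\tag{9}$$

Put $\kappa_1=\lceil\exp\sqrt{\log R}\,\rceil$ and $\kappa_{l+1}=\kappa_l^{32}$, stopping at the last index $L$ with $\kappa_L\le R$. Add a final scale $\kappa_{L+1}=R^{32}$. Then $L\ge c\log\log R$, and every fixed power of $\log R$ is $\kappa_1^{o(1)}$. Let $\Pi_l$ be the orthogonal projection onto $\mathcal U(\kappa_l)$. By (9), $\Pi_{L+1}=I$.

Take independent centred Gaussian vectors $z^l_s\in\mathbb R^r$ with covariance $\kappa_l^{-4}\Pi_l$, for $1\le l\le L+1$ and $1\le s\le T$. Write $z$ for the whole family. We can realize the noise increments on $[0,T]$ as
$$w_i(t)-w_i(0)=b_i(t)+\rho_i(t)+q\sum_l\int_0^t(\Phi z^l_{\lceil s\rceil})_i\,ds.\tag{10}$$
Here $b$ is Brownian with covariance $I/2$, and $\rho$ is a continuous Gaussian process. The three objects $b,\rho,z$ are independent of each other and of the past.

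To see this, split the noise into two independent Brownian motions of covariance $I/2$. The second consists of its linearly interpolated unit increments and independent Brownian bridges. By (9), each unit increment of the last term of (10) has covariance at most $\sum_l\kappa_l^{-1}I\preceq I/2$. It can therefore be split off as an independent Gaussian summand.

Let $\mathcal H_0$ be generated by the seed, the history up to time $0$, and the whole of $\rho$.

**Step 3: energy bounds information.** Define the *transcript*
$$\pi_i(t)=\int_0^tBu_i\,ds+b_i(t),\qquad0\le t\le T.$$
By (1) and (10), the states are determined by $\mathcal H_0$, $\pi$ and $z$. Given $\mathcal H_0$ and $\pi$, the observations of an agent incident to cut $e$ depend on $z$ only through the sequence $(\sum_lz^l_{s,e})_s$. The observations of an agent incident to no cut do not depend on $z$.

By (F1), the conditional density of $\pi|_{[0,t]}$ given $(\mathcal H_0,z)$ is
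$$\prod_i\Lambda_i(t),\qquad\Lambda_i(t)=\exp\Big(2\int_0^t(Bu_i)^Td\pi_i-\int_0^t|Bu_i|^2ds\Big).\tag{11}$$
Each factor depends on $z$ only through the sequence at one cut, and only through the terms with $s\le\lceil t\rceil$. This is the only use of the restriction to relative information.

The product of the factors with $i\notin\mathcal B$ does not depend on $z$ and has integral at most one. Using it as a reference density for $\pi$ gives
$$I(z;\pi\mid\mathcal H_0)\le\sum_{i\in\mathcal B}\mathbb E\log\Lambda_i(T)=\sum_{i\in\mathcal B}\mathbb E\int_0^T|Bu_i|^2ds\le CT\sum_{i\in\mathcal B}E_i.\tag{12}$$

**Step 4: most local differences are known very accurately.** Fix $1\le l<L$ and an integer $0\le t\le T$. Put
$$k=\kappa_{l+1}\le R,\qquad\delta=k^{-1/8}=\kappa_l^{-4}.$$
Let $\mathcal Y$ be generated by $\mathcal H_0$, $\pi|_{[0,t]}$ and the $z^j_s$ with $j\le l$, $s\le t$. We claim that there are $\mathcal Y$-measurable estimates $\hat\Delta_e$ with
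$$\frac1r\sum_{e=1}^r\mathbb P\big(|\Delta_e(t)-\hat\Delta_e|>2\delta\big)=o(1).\tag{13}$$

This is trivial for $t=0$. For $t\ge1$, the hidden variables are $\zeta_s=\sum_{j>l}z^j_s$, $s\le t$. They are independent, with a common covariance $\Sigma$ satisfying
$$k^{-4}\Pi_{l+1}\preceq\Sigma\preceq k^{-4}(1+1/k)I,\qquad\Sigma\succeq R^{-128}I.$$
Define an equivalent measure $\tilde{\mathbb P}$ by reweighting with a function of $\zeta$ alone, so that the $\zeta_s$ become independent centred Gaussians with covariance $k^{-4}I$.

By (9), all but $2R\log R/k$ of the eigenvalues $\mu$ of $k^4\Sigma$ lie in $[1,1+1/k]$. The others lie in $[R^{-128},1]$. Hence
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=\frac t2\sum_\mu(\mu-1-\log\mu)\le\frac{CR\log^4R}{k}.\tag{14}$$

Let $\nu$ and $\tilde\nu$ be the conditional laws of $\zeta$ given $\mathcal Y$ under $\mathbb P$ and $\tilde{\mathbb P}$. Under $\tilde{\mathbb P}$, the prior of $\zeta$ is a product over the cuts, and so is the likelihood (11). By Bayes' formula, $\tilde\nu$ is a product over the cuts. By the chain rule, $\mathbb E\,\mathrm{KL}(\nu\|\tilde\nu)$ is at most the quantity in (14).

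Put $m=\lceil\sqrt k\rceil=o(r)$, and consider all runs $\mathcal S$ of $m$ consecutive cuts. They fall into $m$ families of disjoint runs. Superadditivity within each family gives, for the marginals on $\mathcal S$,
$$\sum_{\mathcal S}\mathbb E\,\mathrm{KL}(\nu_{\mathcal S}\|\tilde\nu_{\mathcal S})\le\frac{CmR\log^4R}{k}=o(r).$$
Choose $\mathcal S$ uniformly at random. By Pinsker's inequality, the expected total variation distance between $\nu_{\mathcal S}$ and $\tilde\nu_{\mathcal S}$ is $o(1)$.

Each $\Delta_e(t)$ is a $\mathcal Y$-measurable term plus a linear function of $(\zeta_{s,e})_{s\le t}$. In particular, the $\Delta_e(t)$ are independent under $\tilde\nu$. By (8) and Markov's inequality, $|\sum_{e\in\mathcal S}\Delta_e(t)|\le\log^2R$ with $\mathbb P$-probability $1-o(1)$. It follows that, with $\mathbb P$-probability $1-o(1)$ over $(\mathcal Y,\mathcal S)$,
$$\tilde\nu\Big(\Big|\sum_{e\in\mathcal S}\Delta_e(t)\Big|\le\log^2R\Big)\ge\frac12.\tag{15}$$

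Let the real and imaginary parts of $\hat\Delta_e$ be the lower $\tilde\nu$-medians of those of $\Delta_e(t)$. A real variable $Y$ is farther than $\delta$ from its median with probability at most $2(1-\operatorname{conc}(Y,\delta))$. On the event (15), applying (F2) to real and imaginary parts therefore gives
$$\sum_{e\in\mathcal S}\tilde\nu\big(|\Delta_e(t)-\hat\Delta_e|>2\delta\big)\le C\delta^{-2}\log^4R=Ck^{1/4}\log^4R=o(m).$$
Replacing $\tilde\nu$ by $\nu$ changes the expected sum by $o(m)$. Apart from at most $2m=o(r)$ cuts at the ends, each cut lies in exactly $m$ runs. Averaging over $\mathcal Y$ and $\mathcal S$ proves (13).

**Step 5: every layer carries information.** Keep $l$, $k$ and $\delta$ as above. Put $\tau=\lceil a^{-1}\log k\rceil$, which is at most $T$ for large $R$, and suppose $t+\tau\le T$. Define
$$F^j=\sum_{s=1}^{\tau}\operatorname{Re}\big(e^{-\lambda(s-1)}\big)\,z^j_{t+s}.$$
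This Gaussian vector has covariance $\sigma^2\kappa_j^{-4}\Pi_j$ with $1\le\sigma\le C$.

Let $\gamma=(1-e^{-\lambda})/\lambda$, which is nonzero because $a>0$. Variation of constants on $[t,t+\tau]$ gives
$$F^l_e=\operatorname{Re}\frac{e^{-\lambda\tau}\Delta_e(t+\tau)-\Delta_e(t)}{\gamma}-\sum_{j>l}F^j_e+G_e,\tag{16}$$
where $G_e$ is a function of $\pi$, $\rho$ and the layers $z^1,\dots,z^{l-1}$.

Let $\mathcal H$ be generated by $\mathcal H_0$, these layers, and $z^l_1,\dots,z^l_t$. Then $F^l$ is independent of $\mathcal H$, while
$$\hat F_e=G_e-\operatorname{Re}(\hat\Delta_e/\gamma)$$
is determined by $(\pi,\mathcal H)$.

Since $|e^{-\lambda\tau}|\le1/k$, (8) shows that the term of (16) containing $\Delta_e(t+\tau)$ has average second moment $o(\delta^2)$. The sum over $j>l$ has variance at most $Ck^{-4}=o(\delta^2)$. Together with (13), this shows that with probability at least $1/2$,
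$$|F^l_e-\hat F_e|\le C\delta\quad\text{for at least }r/2\text{ indices }e.\tag{17}$$

We next bound the probability of (17) when $\hat F$ is a fixed vector. There are at most $2^r$ choices of the index set. For each choice, (9) shows that the vectors of $\mathcal U(\kappa_l)$ supported on that set form a subspace of dimension $d\ge r/4$.

The projection of $F^l$ on this subspace has covariance $\sigma^2\kappa_l^{-4}I_d$, and (17) confines it to a ball of radius $C\delta\sqrt d$. Such a ball has volume at most $(C\delta)^d$, so its probability is at most $(C\delta\kappa_l^2)^d=(C\kappa_l^{-2})^d$. For large $R$, the total probability is at most
$$2^r(C\kappa_l^{-2})^{r/4}\le\kappa_l^{-r/4}.$$
By (F3) and data processing,
$$I(z^l_{t+1},\dots,z^l_{t+\tau};\pi\mid\mathcal H)\ge\frac r8\log\kappa_l-\log2\ge cR\tau.$$

Apply this for $t=0,\tau,2\tau,\dots$ as long as $t+\tau\le T$. The chain rule gives
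$$I(z^l;\pi\mid\mathcal H_0,z^1,\dots,z^{l-1})\ge cR\tau\lfloor T/\tau\rfloor\ge cRT.$$
Summing over $l<L$ gives $I(z;\pi\mid\mathcal H_0)\ge cRT\log\log R$. Comparison with (12) proves the theorem. ∎

### 4.4 Optimizing the Spanning Tree

It remains to choose the tree in Theorem 4. Put $R_s=2^{2^{2^s}}$ for $s\ge0$, so that $\operatorname{ll}(R_s)$ is of order $2^s$.

**Lemma 6.** *Every connected graph has a rooted spanning tree with*
$$\sum_i\operatorname{ll}(\eta_i)\le C\Big(N+\sum_{s:\,R_s\le D/2}R_s\,p(R_s)\operatorname{ll}(R_s)\Big).\tag{18}$$

*Proof.* Let $s_*$ be the first index with $R_{s_*}>D/2$, and let $W_{s_*}$ consist of one node, the root. We construct sets $W_{s_*}\subset\dots\subset W_0$ such that every node is within distance $2R_s$ of $W_s$.

Given $W_{s+1}$, take a maximal family of disjoint balls of radius $R_s$. Every node is within $2R_s$ of a centre. From each centre, walk along a shortest path towards $W_{s+1}$. If that set is not reached within $3R_s$ steps, stop there and continue to a nearest centre. This takes at most $2R_s$ further steps, and the new centre is closer to $W_{s+1}$ by at least $R_s$.

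Let $W_s$ be the union of $W_{s+1}$ and these walks. Then $|W_s\setminus W_{s+1}|\le6R_sp(R_s)$. By concatenating walks, each node of $W_s$ reaches $W_{s+1}$ inside $W_s$ in at most $10R_{s+1}$ steps. The last statement also holds for $s=-1$ with $W_{-1}=\mathcal V$.

Give each node of $W_s\setminus W_{s+1}$ a parent on a shortest path to $W_{s+1}$ inside $W_s$. In the resulting tree, such a node has height at most $10(R_0+\dots+R_{s+1})\le20R_{s+1}$. For $s\ge0$ we have $\operatorname{ll}(20R_{s+1})\le C\operatorname{ll}(R_s)$. The nodes outside $W_0$ have bounded height and contribute at most $CN$. ∎

*Proof of Theorem 2.* For (a), apply Theorem 4 to a breadth-first tree, whose heights are at most $D$.

The sum in (18) has at most $C\log(2\operatorname{ll}(D))$ terms, each at most $\Gamma(\mathcal G)$. This gives the upper bound in (c). Under the hypothesis of (d), its $s$th term is at most $N/(\alpha\operatorname{ll}(R_s)^\varepsilon)$. These terms are summable, which proves (d).

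For the lower bound in (c), Proposition 1 gives $J^*\ge cN$. Fix $1\le R\le D/2$ and $p(R)$ disjoint balls of radius $R$. Each contains a node at distance $R$ from its centre, so $Rp(R)\le N$. If $R<R_*$, or if at least half of the balls have more than $R\log R$ nodes, then $Rp(R)\operatorname{ll}(R)\le CN$ and we are done.

Otherwise, Theorem 5 applies to at least half of the balls. For every admissible controller and every $t_0$,
$$\frac1T\int_0^\infty e^{-s/T}\,\mathbb E|U(t_0+s)|^2ds\ge cR\,p(R)\operatorname{ll}(R).$$
Assume $J<\infty$ and average over $t_0\in[0,H]$. For large $H$, we have $\mathbb E\int_0^{H+s}|U|^2dt\le2J(H+s)$ for all $s\ge0$. The averaged left side is thus at most $2J(1+T/H)$. Letting $H\to\infty$ proves (c).

For (b), bounded $N$ or $d$ is covered by Proposition 1. On a path or a cycle, take $R=\lfloor D/2\rfloor$ in (c). For the last claim, put $m=\lfloor d/2\rfloor$ and attach $\lfloor(N-1)/m\rfloor\ge2$ paths of $m$ nodes to a common centre. Any remaining nodes form one shorter path. The diameter is $2m\le d$. The balls of radius $m-1$ about the ends of the full paths are disjoint, so $\Gamma\ge cN\operatorname{ll}(d)$. ∎

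**Example 7.** Consider scalar agents with $A=a>0$ and $B=1$ on a path. A static protocol $U=-L_wX$, with symmetric weights of either sign, is admissible only if the eigenvalues $\lambda_2,\dots,\lambda_N$ of $L_w$ on $\mathbf 1^\perp$ exceed $a$. Testing $L_w$ on the vector $(1,\dots,N)^T$ gives $\sum_ew_e\ge aN(N^2-1)/12$. Therefore
$$J=\sum_{i\ge2}\frac{\lambda_i^2}{2(\lambda_i-a)}\ge\frac12\operatorname{tr}L_w\ge\frac{aN(N^2-1)}{12}.$$
The centralized cost is $2a(N-1)$. By Theorem 2, the optimum under relative information is of order $N\log\log N$.

**Example 8.** Consider an $N_1\times N_2$ grid with $N_1\ge N_2$. Balls of radius $R\le D/2$ have at least $cR\min(R,N_2)$ nodes, so $Rp(R)\le C(N/R+N_1)$. Theorem 4 with (18), and the lower bound in Theorem 2(c), give
$$c\Big(1+\frac{\operatorname{ll}(N_1)}{N_2}\Big)\le\frac{J^*}{N}\le C\Big(1+\frac{\operatorname{ll}(N_1)}{N_2}\Big).$$
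A rectangular formation thus has bounded cost per agent exactly when its width is at least of the order of the iterated logarithm of its length.

## 5 Conclusion and Future Work

For noisy unstable linear agents with exact relative measurements and a common clock, the worst-case energy price of relative information is of order $\log\log N$. Linear periodic controllers attain this order, and no nonlinear controller improves it. Once all causal controllers are allowed, the cost is governed by the packing numbers of the graph, up to a factor $O(\log\log\log D)$.

Removing that last factor remains open: the lower bound takes the largest term of (18), while the upper bound takes their sum. It also remains to find the leading constant on the path, and to determine how the answer changes under measurement noise or a bandwidth limit.
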